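# Meta-Learned UCB Is Asymptotically Bayes-Optimal on a Gaussian Item Catalogue

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive recommender must learn a new user's taste while serving that user, usually without showing an item twice. Zhang, Lian, Xie, Li and Chen analyse an upper confidence bound (UCB) method whose Gaussian prior is learned from earlier users. For $N$ items, dimension $d$ and $T$ rounds, their Bayesian regret bound has leading term $\sqrt{dT\ln T\ln(NT)}$ and depends on an exploration time $\tau$ that they do not control. Under their assumptions we remove $\tau$. When items are not repeated, we also remove the factor $\sqrt{\ln T}$. We then determine the optimal regret, including its constant. For a high-dimensional Gaussian catalogue and noise level $\sigma$, the same method has regret $(2+o(1))\,\sigma\sqrt{dT\ln(dT)}$. No policy has a smaller leading term, even if it knows the prior. Finally, the reward that the method loses against a clairvoyant recommender is $\tilde O(\sigma d)$ uniformly in the horizon, and $\Omega(\sigma d)$ is unavoidable.

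**Keywords:** recommender systems, linear bandit, Bayesian regret, meta-learning, sampling without replacement

## 1. Introduction

Interactive recommendation is commonly modelled as a linear bandit. Items have pretrained embeddings, and a new user is an unknown vector. The iGCF method of Zhang et al. [1] fits a Gaussian prior to $M$ earlier users and then recommends by UCB. The main theorem of [1] has the form

$$
\mathrm{Reg}(T)\le(1+k_1)\,O\!\Big(\sqrt{dT\ln T\,\ln(NT)}\Big)+O(\tau\sqrt d),\qquad k_1=\tilde O\big(\tau\sqrt{d/M}\big). \tag{1}
$$

Here $\tau\ge d$ is the time at which the recommended items have explored every direction.

This guarantee leaves three questions. First, $\tau$ is not bounded, and [1] leaves its analysis to future work. Second, there is no lower bound, so it is unknown how much of (1) is necessary. Third, the regret charges an overlooked item in every round in which it stays available. It may therefore greatly overstate the reward that is actually lost.

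We answer these questions by combining two features of the model in [1]: the embeddings are random, and recommended items typically leave the candidate set. Our contributions are as follows.

- Under the assumptions of [1], we prove a bound free of $\tau$ for arbitrary candidate sets. If items are not repeated, its leading term is $O(\sqrt{(d+\ln N)T\ln N})$ (Theorem 4.4).
- For a high-dimensional Gaussian catalogue, we show that the Bayes-optimal regret is $(2+o(1))\sigma\sqrt{dT\ln(dT)}$, and that the method of [1] attains it (Theorem 4.6).
- We show that $\tau=\tilde O(d)$, and that the lost reward is $\tilde\Theta(\sigma d)$ rather than of order $\sqrt T$ (Theorem 4.7).

The bounds quoted for the first and third items take $M\gtrsim d^2$. The theorems cover every $M$ allowed in [1]. The second and third items need the additional Assumption 4.5.

Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, Section 5 reviews related work, and Section 6 concludes. The proofs are in the appendices.

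## 2. Model and Design Overview

### 2.1 Notation

We write $\|x\|_A^2=x^\top Ax$, and $\|A\|$ for the operator norm. The symbol $\tilde O$ hides powers of $L$. The letters $C,c$ denote positive constants that may change between occurrences and depend only on the constant $K$ of Assumption 4.5.

| Notation | Definition |
|---|---|
| $x_1,\dots,x_N\in\mathbb R^d$ | Item embeddings, with $N,d\ge2$ |
| $\theta\in\mathbb R^d$ | Embedding of the new user |
| $v_i=\theta^\top x_i$ | Value of item $i$; sorted, $v_{(1)}\ge\dots\ge v_{(N)}$ |
| $\mathcal I_t,\ i_t$ | Candidate set and recommendation in round $t$ |
| $v_t^\star$ | $\max_{i\in\mathcal I_t}v_i$ |
| $V(U),\ V_n$ | $\sum_{i\in U}x_ix_i^\top$ and $\sum_{t\le n}x_{i_t}x_{i_t}^\top$ |
| $L,\ \bar d$ | $1+\ln(NT)$ and $d+L$ |

### 2.2 Model

The user is drawn from $\mathcal N(\mu_*,\Sigma_*)$. Recommending $i_t$ yields $r_t=v_{i_t}+\xi_t$, with $\xi_t\sim\mathcal N(0,\sigma^2)$. The user, the catalogue and the noise variables are independent.

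Let $\mathcal F_t$ be generated by the catalogue, the first $t-1$ interactions, and any auxiliary randomness independent of the user and the noise. Both $\mathcal I_t$ and $i_t\in\mathcal I_t$ are $\mathcal F_t$-measurable. The candidate sets are *non-repeating* if they never contain an item recommended earlier. They are *full* if $\mathcal I_t=[N]\setminus\{i_1,\dots,i_{t-1}\}$. Both cases require $T\le N$.

The Bayesian regret of [1], averaged also over the catalogue, is

$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T(v_t^\star-v_{i_t}).
$$

With full candidate sets, a recommender that knows $\theta$ collects the $T$ best items. We call the shortfall against it the *reward gap*:

$$
\mathrm{Gap}(T)=\mathbb E\sum_{t=1}^T(v_{(t)}-v_{i_t}).
$$

Since $v_t^\star\ge v_{(t)}$, we have $\mathrm{Gap}(T)\le\mathrm{Reg}(T)$.

### 2.3 Overview of the Analysis

Every large subset of a random catalogue has a large Gram determinant. A method that cannot repeat items therefore cannot build a degenerate design, and this removes a logarithm.

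With full candidate sets, the first $t$ recommendations of UCB nearly coincide with the $t$ best items. This fixes the estimation error at about $\sigma\sqrt{d/t}$ per item. About $\sqrt{dt}$ remaining items lie within that error of the best one, so round $t$ costs about $\sigma\sqrt{d/t}\cdot\sqrt{2\ln\sqrt{dt}}$. The lower bound shows that no policy can order such items any better.

## 3. Online Phase

### 3.1 Meta Distribution and Posterior Update

As in the analysis of [1], the $M$ pretrained user vectors are independent draws from $\mathcal N(\mu_*,\Sigma_*)$, independent of everything else. Let $\mu_0$ be their mean and $\Sigma_{\rm meta}$ their unbiased sample covariance, and put $\Sigma_0=\Sigma_{\rm meta}+\gamma I$. In round $t$ the method uses

$$
\Sigma_t=(\Sigma_0^{-1}+\sigma^{-2}V_{t-1})^{-1},\qquad
\mu_t=\Sigma_t\Big(\Sigma_0^{-1}\mu_0+\sigma^{-2}\sum_{s<t}r_sx_{i_s}\Big).
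$$

Replacing $(\mu_0,\Sigma_0)$ by $(\mu_*,\Sigma_*)$ defines $(\mu_t^*,\Sigma_t^*)$. Under every policy, $\theta$ given $\mathcal F_t$ has law $\mathcal N(\mu_t^*,\Sigma_t^*)$.

### 3.2 Recommendation Strategy

Put $w_t(i)=\|x_i\|_{\Sigma_t}$, $\bar w_t=\max_{i\in\mathcal I_t}w_t(i)$ and $\beta_t=\sqrt{2\ln(2|\mathcal I_t|/\delta)}$. Algorithm 2 of [1], which we call UCB, recommends an item of $\mathcal I_t$ that maximises $\mu_t^\top x_i+b_t(i)$, where

$$
b_t(i)=\beta_t\bar w_t\sqrt{\frac{\ln(1+w_t(i)^2/\sigma^2)}{\ln(1+\bar w_t^2/\sigma^2)}}.
$$

We describe its input $\delta$ through $\beta=\sqrt{2\ln(2/\delta)}$.

## 4. Regret Analysis

**Setting of the analysis.** We begin with the assumption of [1].

**Assumption 4.1.**

(a) The items are independent draws from $\mathcal N(0,\Sigma_A)$ conditioned on $\|x\|\le a$, and $\Sigma_A\succeq\lambda_AI$ with $\lambda_A>0$.

(b) $\|\mu_*\|\le m$ and $0\prec\underline\lambda I\preceq\Sigma_*\preceq\bar\lambda I$.

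**Definition 4.2.** The prior $(\mu_0,\Sigma_0)$ is *$\rho$-accurate* if

$$\Sigma_*\preceq\Sigma_0\preceq(1+\rho)\Sigma_*\quad\text{and}\quad\|\mu_0-\mu_*\|_{\Sigma_*^{-1}}\le\rho.$$

**Lemma 4.3.** Let $u^2=(5d+2\ln(dMT/3))/M\le1$ and $\gamma=32\bar\lambda u$, as in [1]. With probability at least $1-3/(dMT)$, the learned prior is $\rho$-accurate for $\rho=40u\bar\lambda/\underline\lambda$, and $\|\Sigma_0\|\le41\bar\lambda$.

From now on, UCB runs with a fixed $\rho$-accurate prior and with

$$
\beta\ge4\sqrt L+7\rho\sqrt{\bar d}. \tag{2}
$$

Averaging over the failure event of Lemma 4.3 adds at most $6\,\mathbb E\max_i|v_i|/(dM)$ to each upper bound on Reg or Gap. For bounded $\bar\lambda/\underline\lambda$, condition (2) allows $\beta=O(\sqrt L+\bar d/\sqrt M)$. In particular, it allows $\beta=O(\sqrt L)$ once $M\ge\bar d^{\,2}/L$.

**Regret upper bound.** Define

$$
\lambda_0=a^2\|\Sigma_0\|,\qquad
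\tilde\sigma^2=\frac{\lambda_0}{\ln(1+\lambda_0/\sigma^2)},\qquad
\kappa=\max\Big\{1,\frac{a^2}{d\lambda_A}\Big\},\qquad
B=a\sqrt{m^2+d\bar\lambda}.
$$

**Theorem 4.4.** Under Assumption 4.1, UCB satisfies the following.

(a) For arbitrary candidate sets,

$$\mathrm{Reg}(T)\le3\beta\tilde\sigma\sqrt{Td\ln\big(1+T\lambda_0/(d\sigma^2)\big)}+B.$$

(b) For arbitrary non-repeating candidate sets,

$$\mathrm{Reg}(T)\le10\beta\tilde\sigma\sqrt{T\big(d\ln(1152\kappa^2)+8\ln N\big)}+12\beta d\sqrt{\lambda_0}+B.$$

Neither bound involves $\tau$. The price of learning the prior is a factor $O(1+\bar d/\sqrt{ML})$, whereas the bound on $k_1$ in (1) is at least of order $d^{3/2}/\sqrt M$. Part (a) is the usual potential argument combined with a control of the prior error. Part (b) gains a further factor $\sqrt{\ln T}$ when $\kappa$ is bounded and $\ln N=O(d)$.

**The exact regret.** The next two theorems require a mild truncation and a signal comparable to the noise.

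**Assumption 4.5.** The candidate sets are full, and for a fixed $K\ge1$:

(a) $a\ge\sqrt{\operatorname{tr}\Sigma_A}+\sqrt{2\|\Sigma_A\|\ln(2N)}$;

(b) the eigenvalues of $\Sigma_A^{1/2}\Sigma_*\Sigma_A^{1/2}$ lie in $[\sigma^2/(Kd),\,K\sigma^2/d]$, $\ \mu_*^\top\Sigma_A\mu_*\le K\sigma^2$, and $\rho\le K$.

Condition (b) covers the standard scaling $\Sigma_A\asymp I/d$, $\Sigma_*\asymp I$, $\sigma\asymp1$. Asymptotic statements refer to sequences of problems with

$$
d\to\infty,\qquad L=o(d),\qquad dL^3\le T\le N\le T^K. \tag{3}
$$

**Theorem 4.6.** Suppose that Assumptions 4.1 and 4.5 and regime (3) hold.

(a) If $\beta=o(\sqrt d)$ and $T\ge d\beta^7L^4$, then UCB satisfies

$$\mathrm{Reg}(T)\le(2+o(1))\,\sigma\sqrt{dT\ln(dT)}.$$

(b) Uniformly over all policies, including those that know $(\mu_*,\Sigma_*)$,

$$\mathrm{Reg}(T)\ge(2-o(1))\,\sigma\sqrt{dT\ln(dT)}.$$

Thus UCB with a learned prior is within a factor $1+o(1)$ of the Bayes-optimal policy for the true prior. The leading term does not depend on $N$, $\Sigma_A$ or the prior. For bounded $\bar\lambda/\underline\lambda$, part (a) applies when $M\ge d^2$ and $T\ge dL^8$. It also applies under the much weaker condition $M/d\to\infty$ if $T\ge d^{9/2}L^4$.

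**Exploration time and reward gap.** The exploration time of [1] is $\tau=\min\{t:\lambda_{\min}(V_t)\ge\lambda_Ad/2\}$.

**Theorem 4.7.** Suppose that Assumptions 4.1 and 4.5 hold.

(a) Let $n_*=C\beta^2\bar dL^5$. If $T\ge n_*$, then UCB has $\tau\le n_*$ with probability at least $1-Ce^{-7L}-e^{-d}$.

(b) For every $T\le N$, UCB has $\mathrm{Gap}(T)\le C\sigma\beta^2\bar dL^3$.

(c) In regime (3), if $T\le N/5$ and $d$ is large enough, every policy has $\mathrm{Gap}(T)\ge c\,\sigma d$.

Parts (a) and (b) are non-asymptotic. For $\beta=O(\sqrt L)$, part (b) gives $C\sigma(d+\ln N)\ln^4N$ at every horizon. Part (c) needs some upper limit on $T$, because every policy has $\mathrm{Gap}(N)=0$.

## 5. Related Work

### 5.1 Bayesian Linear Bandits

Bound (1) combines the UCB analysis of Lu and Van Roy [2] with the prior perturbation results of Bastani et al. [3] and Peleg et al. [4]. We use the standard determinant potential [5], and bound the effect of the prior directly.

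For worst-case embeddings, Li et al. [6] show that the factor $\sqrt{\ln T}$ is necessary in the minimax regret. Theorem 4.4(b) removes it for random embeddings without repetition. Atsidakou et al. [7] prove polylogarithmic Bayesian bounds for a fixed, reusable set of arms. Theorem 4.6(b) shows that such bounds fail when items are used up. Zhu et al. [8] separate the prior scale from the leading term for Thompson sampling, at the rate $\tilde O(\sigma d\sqrt T)$.

The closest exact result is by Singhvi et al. [9]. They compute the Bayes-optimal regret when each round brings a fixed number of fresh Gaussian arms, the prior is known, and $T$ is proportional to $d$. They observe that posterior uncertainty is then independent of the policy to first order. Our Lemma A.5 is a one-sided statement of this kind for a persistent catalogue and long horizons. Growth of the design matrix under low regret was shown by Banerjee et al. [10] for curved action sets.

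### 5.2 Selection without Repetition

Vanchinathan et al. [11] and Xu et al. [12] study the reward gap for general item sets. For linear rewards, their bounds grow at least as $\sqrt T$. Gaucher [13] obtains the rate $\tilde\Theta(T^{1/3})$ for Lipschitz rewards on an interval when $T\asymp N$. We borrow from [13] the idea of counting the items near the selection threshold. Combined with the linear growth of the design, it removes the polynomial dependence on $T$. Ariu et al. [14] treat the no-repetition constraint in models without item features.

## 6. Conclusion

We removed the exploration time from the regret bound of [1] and identified the optimal regret with its constant. We also showed that the reward actually lost is nearly linear in $d$, uniformly in the horizon. Two limitations remain. The exact constant is proved only under Assumption 4.5 and regime (3). The upper and lower bounds on the reward gap differ by a factor of order $L^4$ when $\beta\asymp\sqrt L$.

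## Appendix A. Proof of Results

### A.1 Proof of Lemma 4.3

Put $y=\sqrt d+\sqrt{2\ln(dMT)}$. Then $y^2\le2Mu^2$, so $y/\sqrt{M-1}\le2u$.

The matrix $\Sigma_*^{-1/2}\Sigma_{\rm meta}\Sigma_*^{-1/2}$ has the law of $G^\top G/(M-1)$, where $G$ is an $(M-1)\times d$ standard Gaussian matrix. By Lemma B.1, it is within $4u+4u^2\le8u$ of $I$, except with probability $2/(dMT)$. In that case $0\preceq\Sigma_0-\Sigma_*\preceq40\bar\lambda uI$.

The vector $\sqrt M\,\Sigma_*^{-1/2}(\mu_0-\mu_*)$ is standard Gaussian. Hence $\|\mu_0-\mu_*\|_{\Sigma_*^{-1}}\le y/\sqrt M\le\rho$, except with probability $1/(dMT)$. ∎

### A.2 Confidence Bounds

**Lemma A.1.** There is an event $\mathcal C$ of probability at least $1-2e^{-7L}$ on which, for all $t\le T$ and $i\in[N]$,

$$
|v_i-x_i^\top\mu_t^*|\le4\sqrt L\,w_t(i),\qquad
\mu_t-\mu_t^*=\Sigma_t\zeta_t\ \text{ with }\ \|\zeta_t\|_{\Sigma_0}\le7\rho\sqrt{\bar d}.
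$$

*Proof.* Since $\Sigma_t^*\preceq\Sigma_t$, the first inequality fails for some $(t,i)$ with probability at most $2NTe^{-8L}\le e^{-7L}$.

Subtracting the equations that define $\mu_t$ and $\mu_t^*$ gives

$$
\zeta_t=\Sigma_0^{-1}(\mu_0-\mu_*)+(\Sigma_*^{-1}-\Sigma_0^{-1})\Sigma_*^{1/2}g_t,\qquad g_t=\Sigma_*^{-1/2}(\mu_t^*-\mu_*).
$$

The first term has $\Sigma_0$-norm at most $\rho$. Let $A=\Sigma_*^{-1/2}\Sigma_0\Sigma_*^{-1/2}$, whose eigenvalues lie in $[1,1+\rho]$. The second term has squared $\Sigma_0$-norm $g_t^\top(A-I)^2A^{-1}g_t\le\rho^2\|g_t\|^2$.

Now $g_t=\mathbb E[g\mid\mathcal F_t]$ for the standard Gaussian vector $g=\Sigma_*^{-1/2}(\theta-\mu_*)$. Thus $\exp(\|g_t\|^2/4)$ is a submartingale with mean at most $2^{d/2}$. By Doob's inequality, $\max_t\|g_t\|^2\le2d+28L$ except with probability $e^{-7L}$. Finally, $1+\sqrt{2d+28L}\le7\sqrt{\bar d}$. ∎

By (2), $\beta\le\beta_t\le\sqrt2\beta$. Since $y/\ln(1+y)$ is increasing,

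$$
\beta_tw_t(i)\le b_t(i)\le\beta_t\bar w_t\qquad(i\in\mathcal I_t). \tag{4}
$$

On $\mathcal C$, Cauchy–Schwarz and $\Sigma_t\preceq\Sigma_0$ give $|v_i-x_i^\top\mu_t|\le\beta w_t(i)\le b_t(i)$. Write $b_t=b_t(i_t)$. The choice of $i_t$ then implies

$$
v_t^\star-v_{i_t}\le2b_t\quad\text{on }\mathcal C. \tag{5}
$$

Put $\ell_t=\ln(1+w_t(i_t)^2/\sigma^2)$. The same monotonicity, the matrix determinant lemma and the AM–GM inequality give

$$
b_t^2\le2\beta^2\tilde\sigma^2\ell_t,\qquad
\sum_{t\le T}\ell_t=\ln\det\big(I+\sigma^{-2}\Sigma_0V_T\big)\le d\ln\Big(1+\frac{T\lambda_0}{d\sigma^2}\Big). \tag{6}
$$

Display (6) remains true if $\lambda_0$, also inside $\tilde\sigma$, is replaced by any upper bound on $\max_i\|x_i\|_{\Sigma_0}^2$.

### A.3 Proof of Theorem 4.4

**Lemma A.2.** Let $n$ be a multiple of $4$ with $4d\le n\le N$. With probability at least $1-N^{-n}$, every $U\subseteq[N]$ of size $n$ satisfies

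$$
\det V(U)\ge(na^2/d)^d\,(576\kappa^2)^{-d}N^{-8}.
$$

*Proof.* Put $R^2=a^2/\kappa=\min\{a^2,d\lambda_A\}$. On the cube $[-R/\sqrt d,R/\sqrt d]^d$ we have $\|x\|\le a$ and $x^\top\Sigma_A^{-1}x\le d$. Bounding the normalising constant by the integral over this cube shows that the item density is at most $(ed/(4R^2))^{d/2}$.

On the ball of radius $a$, the density of $\mathcal N(0,a^2I/d)$ is at least $(d/(2\pi ea^2))^{d/2}$. The ratio of the two densities is therefore at most $(e^2\pi\kappa/2)^{d/2}\le(12\kappa)^{d/2}$.

Under $\mathcal N(0,a^2I/d)$, Lemma B.4 shows that $Y=\det V(U)/(na^2/d)^d$ is a product of $d$ independent variables $\chi_k^2/n$, each with $k\ge3n/4$. For $p=n/4$,

$$\mathbb E(\chi_k^2)^{-p}=\prod_{l=1}^p(k-2l)^{-1}\le(n/4)^{-p}.$$

Markov's inequality gives $\mathbb P(Y\le y)\le(4^dy)^{n/4}$. After the change of measure and a union bound over $U$, the failure probability is at most $\big(N^4(12\kappa)^{2d}4^dy\big)^{n/4}$. This equals $N^{-n}$ for $y=(576\kappa^2)^{-d}N^{-8}$. ∎

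*Proof of Theorem 4.4.* The regret of a round is at most $2a\|\theta\|$. By Cauchy–Schwarz, an event of probability $p$ therefore contributes at most $2TB\sqrt p$. Part (a) follows from (5), (6) and $p\le2e^{-7L}$.

For (b), apply Lemma A.2 to every $n=4d\cdot2^j<T$. Together with $\mathcal C^c$, the failure probability is $p\le2e^{-7L}+2N^{-8}$. Since $T\le N$, we have $2TB\sqrt p\le B$.

Fix such an $n$ and put $n'=\min\{2n,T\}$. The first $n$ recommendations are distinct, so Lemma A.2 applies to $V_n$. Also $\det V_{n'}\le(2na^2/d)^d$ by AM–GM. For $t>n$ we have $\Sigma_t\preceq\sigma^2V_{t-1}^{-1}$, and therefore

$$
\sum_{t=n+1}^{n'}\ell_t\le\ln\frac{\det V_{n'}}{\det V_n}\le\Lambda:=d\ln(1152\kappa^2)+8\ln N.
$$

Hence $\sum_{t=n+1}^{n'}\sqrt{\ell_t}\le\sqrt{n\Lambda}$. Summing the geometric series gives $\sum_{t>4d}\sqrt{\ell_t}\le\sqrt{T\Lambda}/(1-2^{-1/2})$. In each of the first $4d$ rounds, $\tilde\sigma\sqrt{\ell_t}\le\sqrt{\lambda_0}$. Substituting both bounds into (5) and (6) proves (b). ∎

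### A.4 The Catalogue and the Design Matrix

Assumption 4.5 holds in the rest of Appendix A. Replace $x_i$ by $\Sigma_A^{-1/2}x_i$ and $\theta$ by $\Sigma_A^{1/2}\theta/\sigma$, divide the rewards by $\sigma$, and transform both priors accordingly. The recommendations do not change. We may therefore take $\sigma=1$ and

$$
\frac{I}{Kd}\preceq\Sigma_*\preceq\Sigma_0\preceq\frac{C}{d}I,\qquad \mathbb E\|\theta\|^2\le2K.
$$

By Assumption 4.5(a) and Lemma B.1, the catalogue is now an i.i.d. $\mathcal N(0,I)$ sample conditioned on an event of probability at least $1/2$. Failure probabilities and expectations of nonnegative variables can be computed without this conditioning, at the cost of a factor $2$.

In particular, $\mathbb E\max_iv_i^2\le CL$. By Cauchy–Schwarz, **an event of probability $Ce^{-7L}$ contributes at most $C$ to Reg or Gap.**

Write $\nu=\|\theta\|$, $\omega=\theta/\nu$ and $z_i=\omega^\top x_i$, so that $v_i=\nu z_i$. The density of $\theta$ is at most $(Kd/2\pi)^{d/2}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. So $\mathbb P(\nu\le y)\le(eKy^2)^{d/2}$. As $d\ge2$, this implies

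$$
\mathbb E[1/\nu]\le C,\qquad \mathbb P(\nu<c)\le e^{-d}. \tag{7}
$$

Let $R_n$ be the set of the $n$ best items, and define

$$s_n=\sum_{i\in R_n}z_i^2,\qquad D_n=s_n\omega\omega^\top+n(I-\omega\omega^\top).$$

**Lemma A.3.** There are a constant $C_0$ and an event $\mathcal G$ of probability at least $1-Ce^{-7L}$ on which the following hold.

- **(G1)** $\big|\|x_i\|-\sqrt d\big|\le C\sqrt L$ and $\big|\|x_i-x_j\|-\sqrt{2d}\big|\le C\sqrt L$ for all $i\ne j$.
- **(G2)** For every $U\subseteq[N]$ and every orthogonal projection $\Pi$ of rank $r$,
$$\Big(\sum_{i\in U}\|\Pi x_i\|^2\Big)^{1/2}\le\sqrt r\big(\sqrt{|U|}+\sqrt d\big)+C\sqrt{|U|L}.$$
- **(G3)** $\max_i|z_i|\le C\sqrt L$. Moreover, for $j\ge1$, $k\ge C_0L$ and $j+k\le N$,
$$v_{(j)}-v_{(j+k)}\ge\frac{\nu k}{C_0(j+k)\sqrt L}.$$
- **(G4)** For $C_0\bar d\le n\le N$, we have $D_n\succeq nI/16$ and
$$\big\|D_n^{-1/2}V(R_n)D_n^{-1/2}-I\big\|\le C\sqrt{\bar d/n}.$$

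*Proof.* Statement (G1) and the bound on $|z_i|$ follow from Lemma B.1 and a union bound.

For (G2), fix $U$ and $r$, and let $X$ be the matrix with rows $x_i^\top$, $i\in U$. The supremum of the left side over $\Pi$ is a 1-Lipschitz function of $X$, and it is at most $\sqrt r\|X\|$. By Lemma B.1, the inequality fails with probability at most $e^{-C^2|U|L/2}$. The supremum does not increase beyond $r=|U|$, so only $r\le|U|$ matters. There are at most $e^{kL}$ sets of size $k$, and a union bound finishes the argument.

For (G3), let $H$ be the function in Lemma B.3. The difference $H(z_{(j)})-H(z_{(j+k)})$ is at least $(j+k)^{-1}$ times a sum of $k$ independent standard exponentials. This sum is below $k/2$ with probability at most $e^{-k/6}$. Take a union bound over $(j,k)$, and use $H'\le C\sqrt L$ on the range of the $z_i$.

For (G4), we may assume $N\ge C_0L$. A standard Gaussian exceeds $1/2$ with probability greater than $0.3$. So, except with probability $e^{-cN}$, at least $N/4$ of the $z_i$ exceed $1/2$. Then $s_n\ge n/16$ for all $n$.

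Now condition on $\theta$ and the $z_i$. This fixes $R_n$ and leaves the components of the items orthogonal to $\omega$ standard Gaussian. In a basis starting with $\omega$,

$$
D_n^{-1/2}V(R_n)D_n^{-1/2}=\begin{pmatrix}1&q^\top G/\sqrt n\\ G^\top q/\sqrt n&G^\top G/n\end{pmatrix}.
$$

Here $q$ is a fixed unit vector and $G$ is an $n\times(d-1)$ standard Gaussian matrix. Apply Lemma B.1 to $G$ and to $G^\top q$, and take a union bound over $n$. ∎

By (G1), we may use $\lambda_0=C\bar d/d$ in (6). Since $\tilde\sigma^2\le1+\lambda_0$, on $\mathcal G$ we have

$$
\sum_{t\le T}b_t^2\le J:=C\beta^2\bar dL. \tag{8}
$$

**Lemma A.4.** Let $n_1=C_1\beta^2\bar dL^5(1+\nu^{-2})$, with $C_1$ large enough. On $\mathcal C\cap\mathcal G$, for $n_1\le n\le T$, UCB satisfies

$$
\big\|D_n^{-1/2}V_nD_n^{-1/2}-I\big\|\le\tfrac12(n_1/n)^{1/3}.
$$

In particular, $V_n\succeq nI/32$.

*Proof.* Put $n_0=\beta^2\bar dL^2(1+\nu^{-2})$ and $k=\lceil n^{2/3}n_0^{1/3}\rceil$. Then $\max\{d,C_0L\}\le k\le n$.

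Suppose that a round $t\le n$ recommends an item of rank greater than $n+k$. Since $v_t^\star\ge v_{(n)}$, (5) and (G3) give $2b_t\ge\nu k/(2C_0n\sqrt L)$. By (8), the number of such rounds is at most

$$
\frac{CJLn^2}{\nu^2k^2}\le\frac{Cn_0n^2}{k^2}\le Ck.
$$

So the set $S$ of the first $n$ recommendations satisfies $|S\setminus R_n|=|R_n\setminus S|\le Ck$. Applying (G2) with $r=1$ to these two sets gives

$$\|V_n-V(R_n)\|\le C(d+kL)\le CkL.$$

By (G4), the norm in the statement is at most $C\sqrt{\bar d/n}+CkL/n\le CL(n_0/n)^{1/3}$. The claim follows because $n_1=C_1L^3n_0$. ∎

### A.5 Proof of Theorem 4.6

*Proof of part (a).* Let $\mathcal E=\mathcal C\cap\mathcal G\cap\{\nu\ge c\}$. By (7) and $L=o(d)$, we have $\mathbb P(\mathcal E^c)\le Ce^{-7L}$. Define

$$
T_0=\frac{T}{\beta^2L^{1/4}},\qquad \eta=\sqrt{L/d}+\frac{L^{5/12}}{\beta}.
$$

Then $\eta=o(1)$ and $\beta\eta=o(\sqrt L)$. On $\mathcal E$, the condition $T\ge d\beta^7L^4$ gives $n_1/T_0\le CL^{5/4}/\beta^3\le C\eta^3$. Regime (3) gives $L\asymp\ln(dT)$.

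By (5) and (8), the rounds $t\le T_0+1$ cost at most

$$2\sqrt{(T_0+1)J}=O\big(\sqrt{dTL^{3/4}}\big)=o\big(\sqrt{dT\ln(dT)}\big)$$

on $\mathcal E$. Fix a later round $t$, and write

$$n=t-1,\qquad\epsilon_t=\sqrt{d/n},\qquad\hat v_i=x_i^\top\mu_t^*,\qquad\hat v^\star=\max_{i\in\mathcal I_t}\hat v_i.$$

We first prove three facts on $\mathcal E$.

*Step 1: all widths are nearly equal.* We have $\Sigma_0^{-1}\preceq KdI\preceq C(d/n)D_n$ and $d/n\le C\eta^3$. By Lemma A.4, $\Sigma_t^{-1}$ lies between $(1-C\eta)D_n$ and $(1+C\eta)D_n$. By (G1), (G3) and (G4),

$$
x_i^\top D_n^{-1}x_i=\frac{\|x_i\|^2-z_i^2}{n}+\frac{z_i^2}{s_n}=\frac{d+O(\sqrt{dL})}{n}.
$$

Hence $w_t(i)=(1+O(\eta))\epsilon_t$ for every $i$.

*Step 2: UCB is nearly greedy for the true posterior.* By (4) and Step 1, the bonuses of any two candidates differ by $O(\beta\eta\epsilon_t)$. Also $\Sigma_t\preceq32I/n\preceq C(d/n)\Sigma_0$. Lemma A.1 and (2) therefore give

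$$|x_i^\top\mu_t-\hat v_i|\le w_t(i)\|\zeta_t\|_{\Sigma_t}\le C\epsilon_t\beta\sqrt{d/n}\le C\beta\eta\epsilon_t.$$

It follows that $\hat v_{i_t}\ge\hat v^\star-C\beta\eta\epsilon_t$.

*Step 3: few candidates are competitive.* Let

$$A_t=\{i\in\mathcal I_t:\hat v_i\ge\hat v^\star-5\sqrt L\epsilon_t\}.$$

By Lemma A.1 and Step 1, $|v_i-\hat v_i|\le5\sqrt L\epsilon_t$ for all $i$. So every item of $A_t$ has its value in $[v_t^\star-15\sqrt L\epsilon_t,\,v_t^\star]$.

We have $v_t^\star=v_{(j)}$ for some $j\le t$. Writing $|A_t|=k+1$, we obtain $v_{(j)}-v_{(j+k)}\le15\sqrt L\epsilon_t$. By (G3), either $k<C_0L$ or $k/(j+k)\le CL\epsilon_t$. Since $n\ge n_1\ge dL^5$, we have $L\epsilon_t=o(1)$, so the second case gives $k\le CLt\epsilon_t$. In both cases

$$|A_t|\le k_*:=CL\sqrt{dT}.$$

*Step 4: the expected regret of round $t$.* Let $Q_t$ be the event that

- $\max_iw_t(i)\le s:=(1+C\eta)\epsilon_t$,
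- $\hat v_{i_t}\ge\hat v^\star-C\beta\eta\epsilon_t$, and
- $|A_t|\le k_*$.

This event is $\mathcal F_t$-measurable and contains $\mathcal E$. On $Q_t$, given $\mathcal F_t$, the variables $Y_i=v_i-\hat v_i$ are centred Gaussians with variance at most $s^2$. Moreover,

$$
v_t^\star-\hat v^\star\le\max_{i\in A_t}(Y_i)_++\sum_{i\in\mathcal I_t\setminus A_t}\big(Y_i-5\sqrt L\epsilon_t\big)_+.
$$

Since $5\epsilon_t\ge4s$, the last sum has conditional mean at most $Nse^{-8L}\le s$. Using Lemma B.2(a) and $\mathbb E[v_{i_t}\mid\mathcal F_t]=\hat v_{i_t}$, on $Q_t$ we get

$$
\mathbb E[v_t^\star-v_{i_t}\mid\mathcal F_t]\le s\sqrt{2\ln(k_*+1)}+s+C\beta\eta\epsilon_t=(1+o(1))\,\epsilon_t\sqrt{\ln(dT)}.
$$

The $o(1)$ term is uniform in $t$. The events $Q_t^c$ lie in $\mathcal E^c$, so together they contribute at most $C$. Since $\sum_t\epsilon_t\le2\sqrt{dT}$, part (a) follows. ∎

For the lower bounds, let $\mathcal G_0$ be the event that (G1) and (G2) hold. It depends only on the catalogue and has probability $1-o(1)$. Put $k_0=\lfloor\sqrt{dT}/L\rfloor$. In regime (3) we have $d=o(k_0)$, $k_0=o(T)$ and $2\ln k_0=(1-o(1))\ln(dT)$.

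**Lemma A.5.** Consider any policy in regime (3), and let $k_0\le n\le T$. On $\mathcal G_0$, every $U\subseteq[N]$ with $|U|\ge k_0$ has a subset $U'$ of size $(1-o(1))|U|$ such that

$$
\|x_i-x_j\|_{\Sigma_{n+1}^*}^2\ge(2-o(1))\,d/n\qquad\text{for all distinct }i,j\in U'.
$$

The set $U'$ is determined by $U$, the catalogue and $V_n$. The $o(1)$ terms are uniform in the policy, $n$ and $U$.

*Proof.* Put $r=\lceil\sqrt{dL}\rceil$. Let $\Pi$ project onto the top $r$ eigenvectors of $V_n$, and let $\lambda_r$ be its $r$-th largest eigenvalue. The recommended items are distinct, so (G2) gives

$$
\lambda_r\le\frac{\operatorname{tr}(\Pi V_n)}{r}\le\big(\sqrt n+\sqrt d+C\sqrt{nL/r}\big)^2=(1+o(1))n.
$$

Consequently,

$$\Sigma_{n+1}^*\succeq(KdI+V_n)^{-1}\succeq(1-o(1))(I-\Pi)/n.$$

Applying (G2) to $U$ gives $\sum_{i\in U}\|\Pi x_i\|^2\le Cr|U|$. Define $U'=\{i\in U:\|\Pi x_i\|^2\le\sqrt{rd}\}$. It omits at most a fraction $C\sqrt{r/d}=o(1)$ of $U$. For distinct $i,j\in U'$, (G1) gives

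$$\|(I-\Pi)(x_i-x_j)\|\ge\sqrt{2d}-C\sqrt L-2(rd)^{1/4}=(1-o(1))\sqrt{2d}.\qquad∎$$

*Proof of part (b).* Let $p=\lfloor T/k_0\rfloor$. For $l\le p$, let $W_l$ be the set of items recommended in rounds $(l-1)k_0+1,\dots,lk_0$. Let $M_l$ and $\bar M_l$ be the maximum and the average of the values in $W_l$.

Every item of $W_l$ is available throughout block $l-1$. That block therefore has regret at least $k_0(M_l-\bar M_{l-1})$. Summing and telescoping,

$$
\mathrm{Reg}(T)\ge k_0\sum_{l=2}^p\mathbb E[M_l-\bar M_l]-2k_0\,\mathbb E\max_i|v_i|. \tag{9}
$$

The last term is $O(k_0\sqrt L)=o(\sqrt{dT})$.

Fix $l$, put $n=lk_0$, and condition on $\mathcal F_{n+1}$ inside $\mathcal G_0$. The set $W_l$ is now fixed, and the values are jointly Gaussian with means $\hat v_i=x_i^\top\mu_{n+1}^*$. Lemma A.5 gives a subset $W'\subseteq W_l$ of size $(1-f)k_0$, with $f=o(1)$.

Apply Lemma B.2(b), with independent standard Gaussians $g_i$ and $s=(1-o(1))\sqrt{d/n}$:

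$$
\mathbb E[M_l\mid\mathcal F_{n+1}]\ge\mathbb E_g\max_{i\in W'}(\hat v_i+sg_i)\ge\frac1{|W'|}\sum_{i\in W'}\hat v_i+s\,\mathbb E\max_{i\in W'}g_i.
$$

The second inequality comes from evaluating the maximum at the index of the largest $g_i$, which is uniform on $W'$.

We also have $\mathbb E[M_l\mid\mathcal F_{n+1}]\ge\max_{i\in W_l}\hat v_i$. Combine these two bounds with weights $1-f$ and $f$. The resulting combination of the $\hat v_i$ is at least their average over $W_l$. By Lemma B.2(a),

$$
\mathbb E[M_l-\bar M_l\mid\mathcal F_{n+1}]\ge(1-o(1))\sqrt{\frac{d}{lk_0}}\,\sqrt{2\ln k_0}.
$$

Outside $\mathcal G_0$ we use $M_l\ge\bar M_l$. Since $p\to\infty$,

$$k_0\sum_{l=2}^p\sqrt{d/(lk_0)}=(2-o(1))\sqrt{dT}.$$

Substituting into (9) proves part (b). ∎

### A.6 Proof of Theorem 4.7

*Proof of part (a).* In the original coordinates, Lemma A.4 reads $V_n\succeq(n/32)\Sigma_A$ for $n_1\le n\le T$. As $n_1\ge16d$, we obtain $\tau\le\lceil n_1\rceil$ whenever $T\ge n_1$. By (7), $n_1\le C\beta^2\bar dL^5$ except with probability $e^{-d}$. ∎

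*Proof of part (b).* We show that on $\mathcal C\cap\mathcal G$ the realised gap is at most $C\beta^2\bar dL^3(1+1/\nu)$. Part (b) then follows from (7).

If $T<4n_1$, then (5) and (8) bound the gap by $2\sqrt{TJ}\le4\sqrt{n_1J}$, which has the required size.

Suppose $T\ge4n_1$, and put $h=\lfloor T/2\rfloor$. Let $O$ be the set of rounds with $i_t\notin R_T$. Match these rounds bijectively with the items of $R_T$ that are never recommended. Those items are available in every round, so the gap is at most

$$\sum_{t\in O}(v_t^\star-v_{i_t})\le\sum_{t\in O}2b_t.$$

For $t\in O$ with $t\le h$, (5) and (G3) give

$$2b_t\ge v_{(h)}-v_{(T)}\ge\frac{\nu}{2C_0\sqrt L}.$$

Thus $b_t\le Cb_t^2\sqrt L/\nu$. By (8), these rounds contribute at most $CJ\sqrt L/\nu$.

For $t>h$, Lemma A.4 gives $V_{t-1}\succeq hI/32$. By (4) and (G1), $b_t\le\bar b:=C\beta\sqrt{\bar d/T}\le C$. If also $t\in O$, then (5) and $v_t^\star\ge v_{(T)}$ give

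$$v_{(T)}-2\bar b\le v_{i_t}\le v_{(T)}.$$

Let $k\le T$ be the number of such rounds. Their items are distinct and lie outside $R_T$, so $v_{(T)}-v_{(T+k)}\le2\bar b$. By (G3), $k\le C_0L+CT\bar b\sqrt L/\nu$. These rounds contribute at most

$$2k\bar b\le CL+C\beta^2\bar d\sqrt L/\nu.\qquad∎$$

*Proof of part (c).* Put $k=\lceil\sqrt{dT}\rceil$. Then $dL=o(k)$, $k\le T/4$ and $T+k\le N/4$.

We claim that, with probability $1-o(1)$, for every unit vector $q$ the sorted projections $y_i=q^\top x_i$ satisfy

$$
y_{(T-k+1)}-y_{(T+k)}\le Ck/T. \tag{10}
$$

Fix $q$. By Lemma B.3, $H(y_{(T-k+1)})-H(y_{(T+k)})$ is at most $2/T$ times a sum of $2k-1$ standard exponentials. It is therefore at most $8k/T$, except with probability $e^{-ck}$. As in the proof of (G4), $y_{(T+k)}\ge1/2$ except with probability $e^{-cN}$. Since $H'\ge1/2$ on $[1/2,\infty)$, (10) holds for this $q$.

Take a union bound over a $1/(N\sqrt d)$-net of the sphere with at most $e^{CdL}$ points. By (G1), moving to the nearest net point changes each order statistic by at most $C/N$. This proves the claim.

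Since $\mathbb E\|\mu_{T+1}^*\|^2\le2K$, with probability at least $1/2-o(1)$ we have simultaneously $\mathcal G_0$, (10) and $\|\mu_{T+1}^*\|^2\le4K$. This event is $\mathcal F_{T+1}$-measurable. Condition on $\mathcal F_{T+1}$ inside it, and write $\hat v_i=x_i^\top\mu_{T+1}^*$.

Let $U_1$ contain the $k$ recommended items with the smallest $\hat v_i$. Let $U_2$ contain the $k$ unrecommended items with the largest $\hat v_i$. For $i\in U_1$ and $j\in U_2$, (10) gives

$$
\hat v_j-\hat v_i\ge\hat v_{(T+k)}-\hat v_{(T-k+1)}\ge-C\sqrt{d/T}.
$$

Apply Lemma A.5 to $U_1\cup U_2$ with $n=T$. It yields at least $k/2$ disjoint pairs $(i,j)\in U_1\times U_2$ for which $v_j-v_i$ has conditional variance at least $d/T$.

A clairvoyant recommender can replace $i$ by $j$ in exactly those pairs where this helps. So the realised gap is at least the sum of $(v_j-v_i)_+$ over the pairs. Each term has conditional mean at least $\sqrt{d/T}\;\mathbb E(g-C)_+$, where $g$ is standard Gaussian. The total is at least $ck\sqrt{d/T}\ge cd$. ∎

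## Appendix B. Auxiliary Lemmas

The following results are standard.

**Lemma B.1 (Gaussian concentration [15]).** Let $g$ be a standard Gaussian vector in $\mathbb R^p$, and let $F$ be 1-Lipschitz. Then

$$\mathbb P(F(g)\ge\mathbb EF(g)+y)\le e^{-y^2/2},\qquad\sqrt p-1\le\mathbb E\|g\|\le\sqrt p.$$

An $n\times p$ standard Gaussian matrix $G$ satisfies $\mathbb E\|G\|\le\sqrt n+\sqrt p$. If $n\ge p$, then all its singular values are within $\sqrt p+y$ of $\sqrt n$ with probability at least $1-2e^{-y^2/2}$.

**Lemma B.2 (Gaussian maxima).**

(a) If $Y_1,\dots,Y_k$ are centred Gaussians with variances at most $s^2$, then $\mathbb E\max_i(Y_i)_+\le s\sqrt{2\ln(k+1)}$. For independent standard Gaussians, $\mathbb E\max_{i\le k}g_i=(1+o(1))\sqrt{2\ln k}$ as $k\to\infty$.

(b) (Sudakov–Fernique, in the form of [16].) Let $X$ and $Y$ be Gaussian vectors with the same mean vector. If $\operatorname{Var}(X_i-X_j)\ge\operatorname{Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\max_iX_i\ge\mathbb E\max_iY_i$.

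**Lemma B.3 (Rényi's representation [17] and Mills' ratio).** Let $z_{(1)}>\dots>z_{(N)}$ be a sorted sample of independent standard Gaussians. Put $H(z)=-\ln\mathbb P(g>z)$ for a standard Gaussian $g$. Then the variables

$$l\,\big(H(z_{(l)})-H(z_{(l+1)})\big),\qquad1\le l<N,$$

are independent standard exponentials. Moreover, $z\le H'(z)\le1+\max\{z,0\}$.

**Lemma B.4 (Wishart determinant [18]).** Let $G$ be an $n\times d$ standard Gaussian matrix with $n\ge d$. Then $\det(G^\top G)$ has the law of a product of independent variables $\chi_n^2,\chi_{n-1}^2,\dots,\chi_{n-d+1}^2$.
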